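# Two ranks are optimal for approximating dynamic hierarchies, under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The participants of a temporal directed network can be ranked by minimizing agony, a penalty on backward edges, using $k$ ranks and at most $\ell$ rank changes per vertex. It is NP-hard to decide whether agony can be 0, but this does not tell us how much of a hierarchy an algorithm can recover. In this paper we study this question for the standard hierarchy score, one minus the agony divided by the total edge weight. The best ranking with only two ranks, which can be found in polynomial time, attains a $1/(k-1)$ fraction of the optimal score. We show that, assuming the Unique Games Conjecture, any larger constant fraction is NP-hard to guarantee in weighted networks, for every $k\ge3$ and $\ell\ge1$. If an algorithm may return a distribution of rankings with $L\ge\ell$ expected changes per vertex, then under the same assumption the best fraction is exactly $\min(1,L/(\ell(k-1)))$. We also show, without the conjecture, that for $k\ge15$ it is NP-hard to tell score 1 from score $O(1/k)$. With $n$ vertices and unlimited ranks, the gap becomes 1 versus $n^{-1+\epsilon}$.

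## 1 Introduction

Who beats, follows, or reports to whom often reveals a ranking, and in a long record of such interactions the ranking may drift. A common way of finding a ranking $r$ is to minimize *agony* [4], which charges an edge $(u,v)$ the amount $\max(0,r(u)-r(v)+1)$. For static networks this takes polynomial time [4, 14].

Tatti [15] introduced two versions for networks with time stamped edges. The first, FLUC-AGONY, penalizes the total movement of the ranks, and remains polynomial. The second, SEG-AGONY, lets each vertex change its rank once. Here it is NP-hard to decide whether agony can be 0, and Tatti proposed an iterative heuristic. Breitkopf et al. [2] considered $k$ ranks and $\ell$ changes, and showed that the problem is polynomial for $k=2$ and NP-hard for $k=3$.

These results leave a lot of room for better algorithms. Placing all vertices on one level has agony $W$, the total edge weight, so a ranking is naturally judged by its *hierarchy* $1-\text{agony}/W$ [4, 10]. The hardness of separating agony 0 from agony 1 does not rule out an algorithm that always finds 99% of the optimal hierarchy.

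In this paper we determine how much room there is. The baseline is to ignore $k$ and return the best ranking with two ranks. This method treats each vertex separately, and looks only at its weighted in- and out-degrees. We observe that it finds a $1/(k-1)$ fraction of the optimal hierarchy.

Our main result is that *the baseline is optimal* for weighted networks, for every $k\ge3$ and $\ell\ge1$, unless P = NP. This result assumes the Unique Games Conjecture [8], a proof of which has been announced in a recent preprint [11]. Extra ranks do not help an algorithm. Extra changes do, and when they are counted in expectation we find the exact trade-off, under the same assumption. It is attained by a variant of FLUC-AGONY.

Our second result needs no conjecture. We show that, for $k\ge15$, it is NP-hard to distinguish unweighted networks with agony 0 from those in which every ranking with $\ell$ changes has agony $(1-O(1/k))W$. The baseline shows that the order $1/k$ cannot be improved.

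Section 2 defines the problem, and Section 3 gives the algorithms. We present the main lower bound in Section 4, and the bound for agony 0 in Section 5. We discuss earlier work in Section 6, and open questions in Section 7. The longer proofs are in the Appendix.

## 2 Preliminaries and problem definition

We use the notation of [15]. A *temporal graph* $G=(V,E)$ has $n$ vertices and edges $(u,v,w,t)$, each going from $u$ to $v$ at time $t\in T$ with a positive rational weight $w$. We write $W>0$ for the total weight. A *rank assignment*, or a ranking, gives an integer $r(v;t)$ to each vertex at each time stamp. Its agony is
$$q(r,G)=\sum_{(u,v,w,t)\in E}w\max(0,\,r(u;t)-r(v;t)+1).$$

**Definition 1.** The *gain* of $r$ is
$$g(r,G)=W-q(r,G)=\sum_{(u,v,w,t)\in E}w\min(1,\,r(v;t)-r(u;t)),$$
and its *hierarchy* is $h(r,G)=g(r,G)/W$. The gain of a set of edges is the corresponding part of the sum.

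Let $\mathit{ch}(v;r)$ be the number of times that $r(v;t)$ changes between consecutive time stamps. Let $\mathit{fluc}(v;r)$ be the sum of the absolute values of these changes.

**Problem 1 (HIERARCHY).** Given $G$, find $r$ maximizing $h(r,G)$ such that $0\le r(v;t)\le k-1$ and $\mathit{ch}(v;r)\le\ell$ for all $v$ and $t$.

We denote the optimum by $h_{k,\ell}(G)$, and write $k=\infty$ if the ranks are unrestricted. The optimum lies in $[0,1]$. For $\ell=1$, the optimal rankings are exactly those of SEG-AGONY.

Our main lower bound holds for a larger class of solutions.

**Definition 2.** An *$L$-mixture* is a finitely supported distribution of rankings, with unrestricted ranks, such that $\mathbb E[\mathit{ch}(v;r)]\le L$ for every $v$. We write $\bar h_L(G)$ for the supremum of $\mathbb E[h(r,G)]$ over $L$-mixtures.

Note that $h_{k,\ell}(G)\le h_{\infty,\ell}(G)\le\bar h_L(G)$ whenever $L\ge\ell$.

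**Unique games:** A *unique game* is a bipartite multigraph in which each edge $e=(u,v)$ carries a permutation $\pi_e$ of $\{1,\dots,R\}$. A labeling $\lambda$ of the vertices satisfies $e$ if $\lambda(u)=\pi_e(\lambda(v))$. The *Unique Games Conjecture* (UGC) [8] states that for every $\xi\in(0,1/2)$ there is $R$ for which it is NP-hard to distinguish games where some labeling satisfies a $1-\xi$ fraction of the edges from games where none satisfies more than a $\xi$ fraction. We use it only in Section 4. Given [11], the assumption can be dropped there as well.

## 3 Approximating hierarchy

With ranks 0 and 1, the minimum in Definition 1 is always attained by the rank difference. The gain is then linear in $r$, and each vertex can be optimized separately by a dynamic program. In this way Breitkopf et al. [2, Theorem 2] solve the case $k=2$ in polynomial time.

**Proposition 1.** *For $k\ge2$, we have $h_{2,\ell}(G)\ge h_{k,\ell}(G)/(k-1)$. Moreover, $h_{2,\ell}(G)\ge h_{\infty,\ell}(G)/((\ell+1)n)$.*

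*Proof.* Let $r$ be optimal for $k$ ranks, and let $r_a$ be the indicator of $r\ge a$. Each $r_a$ has at most $\ell$ changes per vertex, and $r=r_1+\dots+r_{k-1}$. Hence
$$g(r,G)\le\sum_{(u,v,w,t)\in E}w\,(r(v;t)-r(u;t))=\sum_{a=1}^{k-1}g(r_a,G).$$
For the second claim, a ranking with $\ell$ changes per vertex uses at most $(\ell+1)n$ values. Renumbering them consecutively does not increase agony. ∎

If more changes are allowed, we can do better by solving a version of FLUC-AGONY in which each vertex has its own fluctuation budget.

**Proposition 2.** *Let $k\ge2$, and let $L$ be rational with $\ell\le L\le\ell(k-1)$. In polynomial time we can list an $L$-mixture that uses $k$ ranks and has expected hierarchy at least*
$$\frac{L}{\ell(k-1)}\,h_{k,\ell}(G).$$

*Proof.* Maximize $g(y,G)$ over real $y\colon V\times T\to[0,k-1]$ with $\mathit{fluc}(v;y)\le L$ for every $v$. This is a linear program. Let $r^*$ solve HIERARCHY, and let $\theta=L/(\ell(k-1))$. Then $\theta r^*$ is feasible. Since $\min(1,\theta\Delta)\ge\theta\min(1,\Delta)$, the optimal $y$ has $g(y,G)\ge\theta g(r^*,G)$.

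Set $r=\lfloor y+U\rfloor$, with a single uniform $U\in[0,1)$. There are at most $n|T|+1$ outcomes. For any reals $a$ and $b$, the difference $\lfloor a+U\rfloor-\lfloor b+U\rfloor$ equals $\lfloor a-b\rfloor$ or $\lceil a-b\rceil$, and has mean $a-b$. Both $\min(1,\cdot)$ and $|\cdot|$ are affine between consecutive integers. Thus $\mathbb E[g(r,G)]=g(y,G)$, and $\mathbb E[\mathit{ch}(v;r)]\le\mathbb E[\mathit{fluc}(v;r)]=\mathit{fluc}(v;y)\le L$. ∎

## 4 Beating two ranks is hard

Our main result states that the ratios $1/(k-1)$ and $L/(\ell(k-1))$ are the best possible.

**Proposition 3.** *Assume UGC. Fix integers $k\ge3$ and $\ell\ge1$, and numbers $L\ge\ell$ and $\epsilon>0$ with $L/(\ell(k-1))+\epsilon<1$. There is a constant $c>0$ such that, given a weighted temporal graph $G$, it is NP-hard to distinguish between*
$$h_{k,\ell}(G)\ge c\qquad\text{and}\qquad\bar h_L(G)\le\Big(\frac{L}{\ell(k-1)}+\epsilon\Big)c.$$

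Set $L=\ell$. Then, under UGC and unless P = NP, no polynomial-time algorithm guarantees a $1/(k-1)+\epsilon$ fraction of $h_{k,\ell}(G)$, even if it may use any number of ranks. For example, with three ranks and one change the threshold is exactly $1/2$.

The graph in the proof consists of groups of *twins*. A group obtains a large gain if its twins cross from one extreme rank to the other, one after another. If the twins always stay within one rank of each other, it gains only about 1 per change. We will connect the groups so that almost all of them can do the former in a yes-instance, while in a no-instance almost all must do the latter.

We describe the three ingredients next, and combine them in Appendix A.3. Throughout, $K=k-1$.

### 4.1 Constraints that carry no gain

Enforcing a constraint with a heavy edge would add a large gain to both cases, and destroy the ratio. We use cycles instead. Each of the following gadgets has one time stamp $t$, and one weight $w$ on all of its edges.

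(*i*) A *link* from $u$ to $v$ is a directed path of $K$ edges whose inner vertices are new.

(*ii*) A *guard* on $(u,v)$ is a link from $u$ to $v$, together with an edge from $v$ to $u$.

(*iii*) A *tether* between $u$ and $v$ consists of a link in each direction.

**Lemma 1.** *Let $\Delta=r(u;t)-r(v;t)$. The gains of a link, a guard, and a tether are at most*
$$w\min(K,-\Delta),\qquad-w\max(0,\Delta-1),\qquad-w\max(0,|\Delta|-K),$$
*respectively. If $r(u;t)$ and $r(v;t)$ lie in $[0,K]$, then the inner vertices can be given constant ranks in $[0,K]$ so that these bounds are attained.*

*Proof.* An edge gains at most $w$, and at most $w$ times the increase in rank along it. Summing along a link gives the first bound. To attain it, give the $j$th inner vertex the rank $\min(r(u;t)+j,\,r(v;t))$, so that no edge climbs by more than 1. The other claims follow from
$$\min(1,\Delta)-\Delta=-\max(0,\Delta-1)$$
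and
$$\min(K,\Delta)+\min(K,-\Delta)=-\max(0,|\Delta|-K).\qquad∎$$

### 4.2 The relay

Fix integers $D\ge1$ and $M\ge2$, and let $N=\ell DM$. There are $M$ twins, and the time stamps are $0,\dots,N$. *Step* $t$ is the transition from time $t-1$ to time $t$.

Divide the steps into $\ell$ consecutive *sweeps*, and each sweep into $D$ consecutive *blocks* of $M$ steps. The $i$th step of each block is *owned* by twin $i$. We write $o(t)$ for the owner of step $t$. Let $\sigma_t=1$ in odd sweeps and $\sigma_t=-1$ in even sweeps.

Call $t$ a *handover* if steps $t$ and $t+1$ belong to the same sweep. Given rank sequences $\rho_1,\dots,\rho_M\colon\{0,\dots,N\}\to\mathbb Z$, define
$$\Phi(\rho)=\sum_{\text{handovers }t}\sigma_t\big(\rho_{o(t)}(t)-\rho_{o(t+1)}(t)\big).$$
Each term compares two twins at one time stamp, so it can be realized by a link. Regrouping the terms gives
$$\Phi(\rho)=\sum_{t=1}^N\sigma_t\big(\rho_{o(t)}(t)-\rho_{o(t)}(t-1)\big)+\sum_{\text{sweeps}}\sigma_b\big(\rho_1(a)-\rho_M(b)\big),\tag{1}$$
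where a sweep consists of the steps $a+1,\dots,b$. Thus, apart from $\ell$ boundary terms, a twin is rewarded for moving at its own steps.

*Example 1.* Let $\ell=D=1$ and $M=3$. Then $\Phi=\rho_1(1)-\rho_2(1)+\rho_2(2)-\rho_3(2)$. If twin $i$ jumps from 0 to $K$ at step $i$, then $\Phi=2K$. If the twins stay within one rank of each other, then $\Phi\le2$.

We say that $\rho$ is *calm* if $|\rho_i(t)-\rho_j(t)|\le1$ for all $i$, $j$, and $t$.

**Lemma 2.** *If $\rho$ is calm and $\rho_i$ changes $c_i$ times, then*
$$\Phi(\rho)\le\sum_{i=1}^Mc_i+3c_1+\ell D+\ell.$$

The proof is in Appendix A.1. We will take $M$ much larger than $D$, so that the first sum dominates.

### 4.3 Keeping the twins calm

Guards between the twins of one group would force calmness in yes-instances, too. So we place guards only between twins of groups $x$ and $y$ that are paired in the following problem.

**Lemma 3.** *Assume UGC. For every integer $Q\ge4$ and $\delta\in(0,1/Q]$ there is $\gamma>0$ such that the following is NP-hard for every $\eta\in(0,\gamma)$. Given a finite set $X$ and rational probability distributions $\nu$ on $X$ and $\mu$ on $X\times X$, distinguish between these cases.*

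*(Yes) There is $\varphi\colon X\to\mathbb Z_Q$, uniformly distributed under $\nu$, such that $\varphi(y)-\varphi(x)\in\{1,2,3\}$ with probability at least $1-\eta$ over $(x,y)\sim\mu$.*

*(No) Every $S\subseteq X$ with $\nu(S)\ge\delta$ has $\mu(S\times S)\ge\gamma$.*

The proof, in Appendix A.2, is a standard long code reduction.

Suppose that, at some time, twin $i$ is above a certain rank and twin $j$ is below it, in many groups. In a no-instance many of these groups are paired with each other, and their guards are violated. In a yes-instance we can use $\varphi$ as a schedule, so that $y$ is already up whenever $x$ is on its way up or down.

## 5 Recognizing perfect hierarchies

The constant $c$ in Proposition 3 is small, so one may hope to do much better on networks with a strong hierarchy. We show that the order $1/k$ persists even if agony can be 0. The proofs, in Appendices A.4 and A.5, do not use UGC.

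**Proposition 4.** *Fix $k\ge15$ and $\ell\ge1$. Given an unweighted temporal graph $G$, it is NP-hard to distinguish between*
$$h_{k,\ell}(G)=1\qquad\text{and}\qquad h_{\infty,\ell}(G)\le\frac{406}{k+392}.$$

Thus, given a network with agony 0, we can find a ranking with agony at most $(1-1/(k-1))W$, whereas reaching $(1-406/k)W$ is NP-hard. We have not optimized the constant, but note that it does not depend on $\ell$.

The limit $k$ is optional in [15]. Without it, the second bound of Proposition 1 is nearly optimal.

**Proposition 5.** *Fix $\ell\ge1$ and $\epsilon\in(0,1)$. Given an unweighted temporal graph $G$ with $n$ vertices, it is NP-hard to distinguish between $h_{\infty,\ell}(G)=1$ and $h_{\infty,\ell}(G)\le n^{-1+\epsilon}$.*

## 6 Related work

Agony and the hierarchy score are due to Gupte et al. [4]. Tatti [14] extended the static problem to weights and a limited number of ranks. Letizia et al. [10] analyzed the score in random graphs with a planted ranking.

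The closest works are [15] and [2]. Tatti [15] showed that it is NP-complete to decide whether agony can be 0 with one change per vertex. Breitkopf et al. [2] proved this for $k=4$, proved that exact optimization is NP-hard for $k=3$, and gave the algorithm for $k=2$ that we use. Their reduction for $k=3$ keeps two ranks close with a pair of opposite edges. Our guard is a one-sided version of this device. We are not aware of earlier bounds on the approximation ratio of the temporal hierarchy score.

A trivial algorithm is also optimal, under UGC, for the maximum acyclic subgraph problem [5]. That problem is already hard for static graphs, whereas our hardness comes from limiting the changes. Raghavendra [12] showed that under UGC a semidefinite program is optimal for every fixed constraint satisfaction problem, but this does not give the value of the ratio.

Several of our tools are borrowed. Lemma 3 follows the reduction scheme of Khot et al. [9], and relies on an inequality of Dinur, Mossel, and Regev [3]. Similar cyclic labelings appear in hardness proofs for directed feedback vertex set by Svensson [13] and by Guruswami and Lee [6]. Proposition 4 starts from Håstad's theorem [7]. Decomposing into thresholds and rounding with a common random shift are standard techniques; see, for example, [1].

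## 7 Concluding remarks

We showed that, under UGC and unless P = NP, the best constant approximation ratio for the hierarchy of a weighted temporal network is $1/(k-1)$, and that two ranks attain it. For networks with agony 0, we determined the achievable hierarchy up to a constant factor, assuming only P ≠ NP.

The iterative method of [15] never increases agony. If it is started from the best two-rank solution, it therefore inherits the optimal worst-case guarantee. Our bounds do not limit how much the iteration may help on real data.

Two questions remain. The first is the right constant in Proposition 4. The second concerns a strict limit of $L>\ell$ changes per vertex. Proposition 3 applies to this setting, but Proposition 2 meets the limit only in expectation.

## A Proofs of the propositions

### A.1 Proof of Lemma 2

Let $y_i=\rho_i-\rho_1$. Then $y$ is calm, takes values in $\{-1,0,1\}$, and $\Phi(y)=\Phi(\rho)$. Apply (1) to $y$. Since $y_1=0$, each boundary term is at most 1. Hence
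$$\Phi(\rho)\le\ell+\sum_{t=1}^NJ_t,\qquad\text{where}\quad J_t=|y_{o(t)}(t)-y_{o(t)}(t-1)|\le2.$$

The steps at which $\rho_1$ changes contribute at most $2c_1$. Removing them splits the $\ell D$ blocks into at most $\ell D+c_1$ *runs* of consecutive steps.

Fix a run. Within it, $y_i$ changes exactly when $\rho_i$ does, and each twin owns at most one step. Call a step $t$ *exceptional* if $J_t=2$ and its owner makes no other change in the run. If $t$ is not exceptional, then $J_t$ is at most the number of changes that its owner makes in the run. If $t$ is exceptional, then $J_t$ exceeds this number by 1.

We claim that a run has at most one exceptional step. Assume that $t<t'$ are both exceptional, with owners $i$ and $j$. Then $\{y_i(t-1),y_i(t)\}=\{-1,1\}$. Twin $j$ changes only at step $t'$, and does so by 2, so
$$y_j(t-1)=y_j(t)=y_j(t'-1)\in\{-1,1\}.$$
Thus $y_i$ and $y_j$ differ by 2 at time $t-1$ or at time $t$, which contradicts calmness.

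Summing over the runs gives $\sum_tJ_t\le2c_1+\sum_ic_i+(\ell D+c_1)$. ∎

### A.2 Proof of Lemma 3

For $f\colon\mathbb Z_Q^R\to[0,1]$, the low-degree influence $I_j^{\le d}(f)$ is the sum of $|\hat f(\chi)|^2$ over those $\chi\in\mathbb Z_Q^R$ that have $\chi_j\ne0$ and at most $d$ non-zero entries. It is convex in $f$ and at most 1, and $\sum_jI_j^{\le d}(f)\le d$. We need the following result.

**Theorem** ([3, Theorem 3.1]). *Let $P$ be a symmetric Markov operator on $\mathbb Z_Q$ whose second largest absolute eigenvalue is $\kappa<1$. For every $\epsilon'>0$ there are $\tau>0$ and $d$ such that, for every $R$ and all $f,f'\colon\mathbb Z_Q^R\to[0,1]$ with $\min(I_j^{\le d}(f),I_j^{\le d}(f'))<\tau$ for every $j$,*
$$\mathbb E[f\cdot P^{\otimes R}f']\ge\Gamma_\kappa(\mathbb Ef,\mathbb Ef')-\epsilon'.$$
*Here $\Gamma_\kappa(a,b)$ is the probability that, of two standard Gaussians with correlation $\kappa$, the first is in its lower tail of mass $a$ and the second is in its upper tail of mass $b$.*

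*Step 1 (constants):* Let $P$ add a uniform element of $\{-1,0,1\}$. Its eigenvalues are $(1+2\cos(2\pi j/Q))/3$, so $\kappa<1$. The function $\Gamma_\kappa$ is increasing in both arguments, and positive when they are positive. Let $\gamma_0=\Gamma_\kappa(\delta/2,\delta/2)/2$.

Apply the theorem with $\epsilon'=\gamma_0$ and $f'(a)=f(a+(2,\dots,2))$. We obtain $\tau$ and $d$ such that
$$\mathbb Ef\ge\delta/2\ \text{ and }\ \max_jI_j^{\le d}(f)<\tau\quad\Longrightarrow\quad\mathbb E[f(a)f(a+\zeta)]\ge\gamma_0,\tag{2}$$
where $a\in\mathbb Z_Q^R$ and $\zeta\in\{1,2,3\}^R$ are uniform and independent.

Fix a positive rational $\gamma\le\delta\gamma_0/4$. Given $\eta$, take a unique game with $\xi<\min(\eta/2,\,\delta\tau^2/(16d))$.

*Step 2 (construction):* Let $X$ consist of the pairs $(v,a)$, where $v$ is a right vertex of the game and $a\in\mathbb Z_Q^R$. Under $\nu$, the vertex $v$ is the right end of a uniform edge, and $a$ is uniform.

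To sample from $\mu$, choose a left vertex $u$ with probability proportional to its degree. Choose two independent uniform edges $e=(u,v)$ and $e'=(u,v')$ at $u$, and choose $a$ and $\zeta$ as above. Output
$$\big((v,\,a\circ\pi_e),\ (v',\,(a+\zeta)\circ\pi_{e'})\big),\qquad\text{where }(a\circ\pi)_j=a_{\pi(j)}.$$
As $Q$ and $R$ are constants, both distributions can be listed in polynomial time.

*Step 3 (yes-instances):* Let $\lambda$ satisfy a $1-\xi$ fraction of the edges. Set $\varphi(v,a)=a_{\lambda(v)}$, which is uniform under $\nu$. With probability at least $1-2\xi\ge1-\eta$, both $e$ and $e'$ are satisfied. In that case the difference of the two values of $\varphi$ is $\zeta_{\lambda(u)}\in\{1,2,3\}$.

*Step 4 (no-instances):* Let $\nu(S)\ge\delta$. For a right vertex $v$, let $f_v(a)$ indicate whether $(v,a)\in S$. For a left vertex $u$, let $f_u(a)=\mathbb E_{e=(u,v)}[f_v(a\circ\pi_e)]$. Then
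$$\mu(S\times S)=\mathbb E_u\mathbb E_{a,\zeta}[f_u(a)f_u(a+\zeta)]\qquad\text{and}\qquad\mathbb E_u\mathbb E_a[f_u(a)]=\nu(S).$$
In particular, $\mathbb Ef_u\ge\delta/2$ with probability at least $\delta/2$ over $u$.

Call $u$ *marked* if $I_j^{\le d}(f_u)\ge\tau$ for some $j$, and label it with such a $j$. By convexity, at least a $\tau/2$ fraction of its edges $e=(u,v)$ have $I^{\le d}_{\pi_e^{-1}(j)}(f_v)\ge\tau/2$. Each $f_v$ has at most $2d/\tau$ coordinates with low-degree influence at least $\tau/2$. Label $v$ with a random one of them, and label all remaining vertices arbitrarily.

The expected fraction of satisfied edges is at least $\Pr[u\text{ is marked}]\cdot\tau^2/(4d)$. It is also at most $\xi$, so $u$ is marked with probability less than $\delta/4$. Thus (2) applies to $f_u$ with probability at least $\delta/4$, and $\mu(S\times S)\ge\gamma$. ∎

### A.3 Proof of Proposition 3

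*Step 1 (constants):* Let $Q=D+3k$, and define
$$g_{\rm yes}=\frac DQ\,\ell K(M-1)-1\qquad\text{and}\qquad g_{\rm no}=(M+3)L+\ell D+\ell+1.$$
As $M\to\infty$, the ratio $g_{\rm no}/g_{\rm yes}$ tends to $(Q/D)\cdot L/(\ell K)$. So we can fix first $D$, and then $M$, such that $g_{\rm yes}>0$ and
$$g_{\rm no}\le\Big(\frac L{\ell K}+\epsilon\Big)g_{\rm yes}.$$

Recall that $N=\ell DM$, and write $Z=M^2(N+1)$. Choose $\delta\in(0,1/Q]$ with $2K^2NZ\delta\le1$. Let $\gamma$ be the rational number given by Lemma 3, and let $\Lambda=NK/\gamma$. Finally, choose $\eta\in(0,\gamma)$ with $\eta\Lambda ZK\le1$.

*Step 2 (graph construction):* Take an instance $(X,\nu,\mu)$ of Lemma 3. The graph $G$ has a hub $z$, and twins $x_1,\dots,x_M$ for each $x\in X$. We add the following gadgets, omitting those of weight 0.

(*i*) For each $x$ and each handover $t$, add a *relay link* at time $t$ with weight $\nu(x)$. It goes from $x_{o(t+1)}$ to $x_{o(t)}$ if $\sigma_t=1$, and in the opposite direction otherwise.

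(*ii*) For each $x$, $i$, and $t$, add a tether between $x_i$ and $z$ at time $t$ with weight $NK\nu(x)$.

(*iii*) For each $(x,y)\in X\times X$, each $i\ne j$, and each $t$, add a guard on $(x_i,y_j)$ at time $t$ with weight $\Lambda\mu(x,y)$.

Since $\nu$ and $\mu$ sum to 1, the total weight $W$ does not depend on the instance. We set $c=g_{\rm yes}/W$.

Given a ranking, write $\Phi_x$ for the value of $\Phi$ on the rank sequences of $x_1,\dots,x_M$. By Lemma 1, the relay links of $x$ gain at most $\nu(x)\min(NK,\Phi_x)$, and no guard or tether has a positive gain.

*Step 3 (a yes-instance has gain at least $g_{\rm yes}$):* Define the *clock* of twin $i$ by
$$p_i(t)=\sum_{s\le t,\ o(s)=i}\sigma_s.$$
It rises from 0 to $D$ in odd sweeps, and falls back to 0 in even sweeps. It moves only at steps owned by $i$. At any time, any two clocks differ by at most 1.

For $a=0,\dots,Q-1$, define a *profile* $F_a\colon\{0,\dots,D\}\to\{0,\dots,K\}$ by
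$$F_a(p)=\begin{cases}0,&a<D\text{ and }p<D-a,\\K,&a<D\text{ and }p\ge D-a,\\K-\lfloor(a-D)/3\rfloor,&a\ge D.\end{cases}$$
We claim that, if $b=(a+s)\bmod Q$ with $s\in\{1,2,3\}$, then
$$F_a(p)\le F_b(p')+1\qquad\text{whenever }|p-p'|\le1.\tag{3}$$
There are four cases.

- If $a+s<D$, then $p\ge D-a$ implies $p'\ge D-b$, so $F_a(p)\le F_b(p')$.
- If $a<D\le a+s$, then $D\le b\le D+2$, so $F_b$ is the constant $K$.
- If $a\ge D$ and $a+s<Q$, then both profiles are constants, and they differ by at most 1.
- If $a+s\ge Q$, then $a\ge D+3K$, so $F_a$ is the constant 0.

Set $r(x_i;t)=F_{\varphi(x)}(p_i(t))$ and $r(z;t)=0$. Rank the inner vertices as in Lemma 1. All ranks lie in $[0,K]$. Each vertex changes at most once per sweep, hence at most $\ell$ times.

The tethers gain 0. By (3), so do the guards of every pair with $\varphi(y)-\varphi(x)\in\{1,2,3\}$. The other guards lose at most $\eta\Lambda ZK\le1$ in total.

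The relay links of $x$ gain exactly $\nu(x)\Phi_x$. If $\varphi(x)\ge D$, then $\Phi_x=0$. If $\varphi(x)<D$, then in each sweep every twin moves by $K$, at its own step and in the direction $\sigma_t$. Each boundary term in (1) is $-K$, so $\Phi_x=\ell K(M-1)$. The latter case has $\nu$-probability $D/Q$. Thus $g(r,G)\ge g_{\rm yes}$, and $h_{k,\ell}(G)\ge c$.

*Step 4 (a no-instance has gain at most $g_{\rm no}$):* We show that every ranking $r$, with any ranks and any number of changes, satisfies
$$g(r,G)\le\sum_x\nu(x)\Big(\sum_{i=1}^M\mathit{ch}(x_i;r)+3\,\mathit{ch}(x_1;r)\Big)+\ell D+\ell+1.\tag{4}$$
We may assume that $g(r,G)>0$. For $i\ne j$, a time stamp $t$, and an integer $a$, let
$$S(i,j,t,a)=\{x\in X\mid r(x_i;t)\ge a+1\text{ and }r(x_j;t)\le a-1\}.$$
If $x$ and $y$ both belong to this set, then the guard on $(x_i,y_j)$ at time $t$ gains at most $-\Lambda\mu(x,y)$. If the set had $\nu$-measure at least $\delta$, we would get $g(r,G)\le NK-\Lambda\gamma=0$. So each of these sets has measure less than $\delta$.

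We now drop the guards, and bound the gain of the relay links and tethers of each $x$. Call $x$ *loose* if $|r(x_i;t)-r(z;t)|>K$ for some $i$ and $t$.

- If $x$ is loose, then one of its tethers loses at least $NK\nu(x)$. So $x$ contributes at most 0.
- If $x$ is not loose and its twins are not calm, then $x$ belongs to some $S(i,j,t,a)$ with $|a-r(z;t)|\le K-1$. There are fewer than $2KZ$ such sets. Together, these $x$ contribute at most $2KZ\delta\cdot NK\le1$.
- Otherwise, the twins of $x$ are calm, and $x$ contributes at most $\nu(x)\Phi_x$. We bound $\Phi_x$ by Lemma 2.

Adding these contributions proves (4). Taking the expectation of (4) over an $L$-mixture gives $\mathbb E[g(r,G)]\le g_{\rm no}$. Hence
$$\bar h_L(G)\le\frac{g_{\rm no}}W\le\Big(\frac L{\ell K}+\epsilon\Big)c.\qquad∎$$

### A.4 Proof of Proposition 4

Håstad [7] proved that, for every $\epsilon>0$, it is NP-hard to distinguish satisfiable formulas with exactly three literals per clause from those in which at most a $7/8+\epsilon$ fraction of the clauses can be satisfied. So we may take a formula with $m$ clauses that either is satisfiable, or has at least $m/9$ false clauses under every assignment. By repeating the clauses, we may assume that 9 divides $m$.

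*Step 1 (a layered formula):* Introduce the constants $\mathbf 0$ and $\mathbf 1$, a variable $u_\lambda$ for each literal $\lambda$, and a variable $y_C$ for each clause $C$. The intended meaning of $u_\lambda$ is that $\lambda$ is false. Replace $C=(a\vee b\vee c)$ with the five clauses
$$(\neg u_a\vee y_C\vee\neg u_b),\qquad(\neg y_C\vee\mathbf 0\vee\neg u_c),\qquad(u_\lambda\vee\neg\mathbf 1\vee u_{\neg\lambda})\ \text{ for }\lambda=a,b,c.$$

If the original formula is satisfiable, then so is the new one: use the intended values, and $y_C=u_a\wedge u_b$.

Conversely, take any assignment of the new variables, and make an original variable $x$ true exactly when $u_x=0$. If the five clauses of $C$ hold, then some $\lambda$ in $C$ has $u_\lambda=0$ and $u_{\neg\lambda}=1$, so $C$ holds. Thus, in a no-instance, every assignment falsifies at least $m/9$ new clauses.

We refer to the new variables and the two constants as *symbols*. There are $s\le7m+2$ of them. Give $\mathbf 1$, $u_\lambda$, $y_C$, and $\mathbf 0$ the *offsets* 0, 2, 4, and 6, respectively. Give the three displayed kinds of clauses the offsets 3, 5, and 1, respectively. The offset of each clause is larger than those of its negated symbols, and smaller than those of its unnegated symbols.

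*Step 2 (a vertex that tests a clause):* Let
$$\alpha=\lceil\ell/3\rceil,\qquad\beta=\lceil\alpha/2\rceil,\qquad H=\ell+1+\alpha.$$
Then $4\alpha-1\le H\le4\alpha+1\le9\beta$.

For a new clause $(\lambda_1\vee\lambda_2\vee\lambda_3)$, label $H$ consecutive time stamps by repeating the pattern $\lambda_1,\lambda_2,\lambda_3,\lambda_2$. The signs of the labels alternate, and each literal appears at least $\alpha$ times. A *tester* for the clause is a new vertex $z$ with one edge at each of these time stamps. The edge is $(z,v)$ if the label is the symbol $v$, and $(v,z)$ if the label is $\neg v$.

Suppose that each symbol has a fixed bit, and that $z$ has a bit at each time stamp. Call an edge *bad* if it goes from bit 1 to bit 0. If the label is true, the edge is never bad. A false label makes a demand on $z$, namely bit 0 for an unnegated label and bit 1 for a negated one. The edge is bad exactly when this demand is not met. We need two facts.

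(a) *If the clause is true, then $z$ can avoid bad edges with at most $\ell$ changes.* Indeed, there are at most $H-\alpha=\ell+1$ demands.

(b) *If the clause is false and $z$ changes at most $\ell$ times, then at least $\beta$ edges are bad.* Indeed, the demands alternate, and the bit of $z$ stays the same on at least $H-1-\ell=\alpha$ pairs of consecutive time stamps. Each such pair contains an unmet demand, and a time stamp belongs to at most two pairs.

*Step 3 (graph construction):* The time line consists of $\ell s(k+392)$ *epochs*, each with $H$ time stamps. Create one vertex for each symbol, shared by all epochs. In each epoch, add a new tester for each of the $5m$ clauses.

Let $B=\beta m/9$. Create $B$ internally disjoint paths from $\mathbf 0$ to $\mathbf 1$, each with $k-13$ edges. The edges of these paths occur at the first time stamp of every epoch.

All weights are 1. Each epoch has $A=5mH\le405B$ tester edges, and $W_0=A+B(k-13)$ edges in total.

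*Step 4 (satisfiability implies agony 0):* Give the symbols the bits of a satisfying assignment. Give the testers the bits provided by (a), with no changes outside their epochs. A tester has the offset of its clause. Rank each symbol and tester by
$$\text{offset}+(k-7)\times\text{bit}\ \in[0,k-1].$$
Along each tester edge the offset increases and the bit does not decrease, so the edge is forward. The ranks of $\mathbf 0$ and $\mathbf 1$ are 6 and $k-7$. Giving the inner vertices of each path the constant ranks $7,\dots,k-8$ makes the path edges forward, too. Hence $h_{k,\ell}(G)=1$.

*Step 5 (a no-instance has small hierarchy):* Let $r$ have arbitrary ranks and at most $\ell$ changes per vertex. Call an epoch *quiet* if no symbol changes its rank within it. At most $\ell s$ epochs are not quiet, and each of them gains at most $W_0$.

Consider a quiet epoch, and let $\Delta=r(\mathbf 1)-r(\mathbf 0)$ in this epoch. The paths gain at most $B\Delta$.

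For an integer $\theta$ with $r(\mathbf 0)<\theta\le r(\mathbf 1)$, give bit 1 to the ranks that are at least $\theta$, and bit 0 to the others. The constants get their correct bits, and each tester changes its bit at most $\ell$ times. By Step 1 and (b), at least $\beta m/9=B$ tester edges $(u,v)$ have $r(u;t)\ge\theta>r(v;t)$.

The agony of an edge is at least the number of integers $\theta$ for which this happens. So the tester edges gain at most $A-B\max(0,\Delta)$, and the whole epoch gains at most $A$. Consequently,
$$h(r,G)\le\frac A{A+B(k-13)}+\frac1{k+392}\le\frac{405}{k+392}+\frac1{k+392}.\qquad∎$$

### A.5 Proof of Proposition 5

Use the construction of Appendix A.4 with $k=m^{\lceil3/\epsilon\rceil}$. It still takes polynomial time. The number of vertices is
$$n=s+5m\,\ell s(k+392)+B(k-14),$$
so $k\le n\le C_\ell\,km^2$ for a constant $C_\ell$.

In a yes-instance, $h_{\infty,\ell}(G)=1$. In a no-instance,
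$$h_{\infty,\ell}(G)\le\frac{406}k\le\frac{406\,C_\ell\,m^2}n.$$
Since $n^\epsilon\ge k^\epsilon\ge m^3$, this is at most $n^{-1+\epsilon}$ once $m\ge406\,C_\ell$. We can ensure this by repeating the clauses. ∎
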